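# The $k$-edge connected subgraph problem with $k$ linear in the number of nodes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimum weight $k$-edge connected spanning subgraph problem on simple graphs with $n\le ck$ nodes. For every fixed $c>2$, we show that it is polynomially equivalent to minimum weight exact matching. It can therefore be solved exactly in randomized polynomial time when the weights are polynomially bounded integers, and it has a randomized fully polynomial approximation scheme for arbitrary nonnegative weights. The algorithm also allows degree bounds and unequal connectivity requirements, all at least $n/c$. It rests on a proximity theorem between optimal solutions and optimal degree constrained subgraphs. Exact matching already appears at $n=2k+2$, and at $n=4k$ in bipartite graphs, in each case one node beyond the known polynomial range.

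*Keywords:* $k$-Edge connected graph; Survivable network; Factor; Exact matching; Proximity

## 1. Introduction and notation

Let $G=(V,E)$ be a graph on $n$ nodes with an integer weight $w(e)$ on each edge, and let $k$ be a positive integer. The *$k$-edge connected subgraph problem* ($k$ECSP) asks for an edge set of minimum weight that meets every cut in at least $k$ edges. It models the design of a network that must survive any $k-1$ link failures, and it is NP-hard for each fixed $k\ge2$. The convex hull of the incidence vectors of its feasible solutions is denoted by $k\mathrm{ECSP}(G)$.

Much of the work on this problem concerns approximation. Khuller and Vishkin [14] obtain the ratio 2, and Jain [11] extends it to unequal requirements. For unit weights, Cheriyan and Thurimella [3] obtain ratios tending to 1 as $k$ grows. Hershkowitz, Klein and Zenklusen [8] and Kumar and Swamy [16] find subgraphs of at most the optimal weight whose connectivity falls short of $k$ by a constant.

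Exact polynomial algorithms are known for restricted classes, such as series–parallel graphs [4]. They are also known when $k$ is very large. In a simple graph with $n\le 2k+1$, minimum degree $k$ implies $k$-edge connectivity (Chartrand [2]), so the $k$ECSP is a matching problem. In [5, Theorem 4.4], Didi Biha and Mahjoub show that the trivial and cut inequalities describe $k\mathrm{ECSP}(G)$ for every simple bipartite graph with $n\le4k-1$. Their theorem raises the question of how large $n/k$ can be before the problem becomes intractable.

Our answer involves the *exact matching problem* (EM) of Papadimitriou and Yannakakis [21]. Given a graph with red and blue edges and an integer $L$, it asks for a perfect matching with exactly $L$ red edges. In the *minimum weight* version (MEM), the edges also have integer weights and a lightest such matching is sought. Mulmuley, Vazirani and Vazirani [18] solve EM in randomized polynomial time.

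We show that, for every fixed $c>2$, the $k$ECSP on simple graphs with $n\le ck$ is polynomially equivalent to MEM (Theorem 5.3). Thus every constant ratio $n/k$ admits a randomized polynomial exact algorithm for polynomially bounded weights, and a randomized fully polynomial approximation scheme for nonnegative weights (Corollary 4.3). The hardness of exact matching is already present at $n=2k+2$, and that of its bipartite version at $n=4k$ in bipartite graphs. In the latter case $k\mathrm{ECSP}(G)$ need not have any extended formulation of polynomial size, so the bound of [5] is sharp in a strong sense. For every fixed $\varepsilon>0$, the problem is NP-hard with $k\ge n^{1-\varepsilon}$.

The closest earlier algorithms are those of Narayanaswamy and Rahul [20] and Ganian et al. [7], which find *connected* factors with all degrees at least $n/c$. We borrow their scheme of alternately solving a problem on a partition and refining the partition. For connectivity 1, only boundedly many edges must be inserted between the parts, so each node changes boundedly many neighbors. For connectivity $k$, one may have to insert $\Theta(n)$ edges, each by an alternating trail that can visit every node. This could replace every neighborhood completely.

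Our main structural result shows that it does not (Theorem 3.4). Suppose that $G$ is simple and $k$-edge connected, that $k\ge20\sqrt n$, and that $J$ is a lightest subgraph of minimum degree at least $k$. Then some optimal solution $H$ of the $k$ECSP satisfies
$$\sum_{v\in V}d_{H\triangle J}(v)^2=O(n^2),$$
with an absolute constant, whatever the weights.

Section 2 reduces connectivity, near a given subgraph, to connectivity of a small partition. Section 3 proves the proximity theorem and Section 4 gives the algorithm. The lower bounds are in Section 5, and Section 6 contains concluding remarks.

We now fix the notation. Graphs are finite and loopless, and $G$ has $n\ge2$ nodes and $m$ edges. At most $\mu$ edges join any two nodes, and we put $N=\mu n$. Spanning subgraphs are identified with their edge sets. For $H\subseteq E$ and $S\subseteq V$, let $\delta_H(S)$ be the set of edges of $H$ with exactly one end in $S$, and let $d_H(S)=|\delta_H(S)|$. We write $d_H(v)$ for $d_H(\{v\})$. A function on edges is extended to edge sets by summation.

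We shall treat a more general problem. We are given integer degree bounds $a(v),b(v)$ and symmetric integer requirements $r(u,v)\ge0$, $u\ne v$, such that

* (A) $k\le a(v)\le b(v)\le d_E(v)$ and $r(u,v)\le a(v)$ for all $u\neq v$;
* (B) either $r$ is constant, or $r(u,v)\ge k$ for all $u\ne v$.

Only $a(v)\ge k$ is a real restriction in (A). The other inequalities can be enforced by raising $a$ and lowering $b$, unless the instance is infeasible.

A *factor* is a set $H\subseteq E$ with $a(v)\le d_H(v)\le b(v)$ for all $v$. For $\emptyset\ne S\subsetneq V$, let $r(S)=\max\{r(u,v):u\in S,\ v\notin S\}$. A factor is *feasible* if
$$d_H(S)\ge r(S)\tag{1}$$
for all such $S$. For a partition $\mathcal P$ of $V$, it is *$\mathcal P$-feasible* if (1) holds whenever $S$ is also a union of parts. The *survivable factor problem* (SFP) asks for a feasible factor of minimum weight. The $k$ECSP is the case $a\equiv r\equiv k$, $b=d_E$.

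In Sections 2–4 we put
$$c=\frac Nk,\qquad \beta=\frac{\max\{k,\max r\}}{k},\qquad \eta=\Big\lfloor\frac{k}{100c}\Big\rfloor .$$
All degrees are less than $N$, so $1\le\beta<c$. For the $k$ECSP, $\beta=1$.

## 2. Reduction to a partition

Kawarabayashi and Thorup [13] and Lo, Schmidt and Thorup [17] show that a simple graph of large minimum degree can be contracted to few nodes without losing its nontrivial minimum cuts. Here we need one partition that serves all factors near a given one. Fix a factor $J$ and a set $X\subseteq V$.

**Definition 2.1.** A factor $H$ is *$(J,X)$-close* if every $v\notin X$ satisfies
$$d_{J\setminus H}(v)\le\eta\qquad\text{and}\qquad d_H(v)\le d_J(v)+\eta .$$

These inequalities imply $d_{H\setminus J}(v)\le2\eta$.

**Definition 2.2.** A *state* consists of a partition $\mathcal A$ of $V$ into *blocks* and a function $\ell:V\to\mathbb Z_{\ge0}$ such that

1. every block has at least $k/(10\mu)$ nodes;
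2. $\sum_v\ell(v)\le2\beta k(|\mathcal A|-1)$;
3. at every $v\notin X$, at most $\ell(v)+\eta(|\mathcal A|-1)$ edges of $J$ leave the block of $v$.

The *initial state* has $\mathcal A=\{V\}$ and $\ell=0$. Given a state, let
$$Y=X\cup\{v:\ell(v)>k/10\}.$$
Its *associated partition* $\mathcal P$ consists of the singletons of $Y$ and the nonempty sets $U\setminus Y$, $U\in\mathcal A$. Conditions 1 and 2 give $|\mathcal A|\le10c$ and $|Y\setminus X|\le200\beta c$. Hence
$$|\mathcal P|\le|X|+210\beta c.\tag2$$

**Lemma 2.1.** *Let $\mathcal P$ be associated with a state $(\mathcal A,\ell)$, and let $H$ be a $(J,X)$-close, $\mathcal P$-feasible factor. If $d_H(S)<r(S)$, then $S$ splits some block into two sets of at least $k/(10\mu)$ nodes each.*

**Proof.** Assume the contrary. For each block $U$, let $U^-$ be one of $U\cap S$ and $U\setminus S$ that has fewer than $k/(10\mu)$ nodes, and let $U^+$ be the other. Put
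$$M=\bigcup_{U\in\mathcal A}(U^-\setminus Y),\qquad S'=S\triangle M.$$
Then $S'$ is a union of parts of $\mathcal P$.

Let $v\in M$ lie in the block $U$. Call an edge of $H$ at $v$ *main* if its other end is in $U^+$. Any other edge of $H$ at $v$ is an edge of $J$ leaving $U$, an edge outside $J$, or an edge to $U^-$. So the number of non-main edges at $v$ is at most
$$\Big(\frac k{10}+10c\eta\Big)+2\eta+\frac k{10}\le\frac k2 .$$
Main edges belong to $\delta_H(S)\setminus\delta_H(S')$, and each has only one end in $M$. Every edge of $\delta_H(S')\setminus\delta_H(S)$ is a non-main edge at a node of $M$. Therefore
$$d_H(S)\ge\sum_{v\in M}\big(d_H(v)-k/2\big),\tag3$$
$$d_H(S)\ge d_H(S')+\sum_{v\in M}\big(d_H(v)-k\big)\ge d_H(S').\tag4$$

Choose $s\in S$ and $t\notin S$ with $d_H(S)<r(s,t)$. If neither lies in $M$, then $S'$ separates them, and (4) contradicts $\mathcal P$-feasibility. By symmetry we may thus suppose that $s\in M$. By (A), $d_H(S)<d_H(s)$.

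If $|M|\ge2$, then (3) gives $d_H(S)\ge d_H(s)$. Hence $M=\{s\}$. Since $S\ne\{s\}$, the set $S'=S\setminus\{s\}$ is nonempty and proper, and so $d_H(S')\ge r(S')$.

If $r$ is constant, (4) now gives $d_H(S)\ge r(s,t)$. Otherwise $r(S')\ge k$ by (B), and (4) gives $d_H(S)\ge d_H(s)$. Both are contradictions. □

**Lemma 2.2.** *Under the hypotheses of Lemma 2.1, a state with one more block can be computed in polynomial time from $H$ and $S$.*

**Proof.** Split one block as in Lemma 2.1. For every node $v$, add to $\ell(v)$ the number of edges of $\delta_H(S)$ at $v$. Condition 1 is preserved. The sum of $\ell$ grows by $2d_H(S)<2\beta k$, which gives condition 2.

An edge of $J$ that newly leaves the block of a node $v\notin X$ crosses $S$. Such edges in $H$ are counted by the increase of $\ell(v)$, and at most $\eta$ of them lie outside $H$. This gives condition 3. □

**Lemma 2.3.** *Every feasible factor $H$ has a subset $F$ with $|F|\le210\beta^2N$ such that every $(H,\emptyset)$-close factor containing $F$ is feasible.*

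**Proof.** Take $J=H$ and $X=\emptyset$, and choose a state with as many blocks as possible. Let $\mathcal P$ be its associated partition. By Lemma 2.2, every $(H,\emptyset)$-close, $\mathcal P$-feasible factor is feasible.

Contract the parts of $\mathcal P$ in $H$. As in [19], remove a maximal forest $\beta k$ times in succession, and let $F$ be the union of these forests. For every cut of the contracted graph, either all its edges are in $F$ or every forest meets it. Thus
$$d_F(S)\ge\min\{\beta k,\ d_H(S)\}\ge r(S)$$
for all nonempty proper unions $S$ of parts, and every factor containing $F$ is $\mathcal P$-feasible. By (2), $|F|\le\beta k\cdot210\beta c=210\beta^2N$. □

## 3. Structural properties of optimal solutions

Consider a set $D\subseteq E$ whose edges are colored red or blue. Let $\sigma_D(v)$ be the red degree of $v$ minus its blue degree, and let $\|\sigma_D\|=\sum_v|\sigma_D(v)|$. An *alternating trail* is a nonempty walk without repeated edges in which consecutive edges have different colors. It is *closed* if it returns to its first node and its first and last edges also have different colors.

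The first lemma is known (see [1]). We include its derivation from Kotzig's theorem [15]: if a nonempty graph has a unique perfect matching, then some edge of that matching is a bridge.

**Lemma 3.1.** *If a nonempty colored graph has no closed alternating trail, and every node meets both colors, then the graph has a bridge.*

**Proof.** Form a graph $K$ whose nodes are the pairs $(e,v)$ with $v$ an end of $e$. For $e=uv$, join $(e,u)$ to $(e,v)$. These edges form a perfect matching. Also join $(e,v)$ to $(f,v)$ whenever $e$ and $f$ have different colors.

A second perfect matching of $K$ would give a closed alternating trail. So some edge $(e,u)(e,v)$ is a bridge of $K$. For each node $x$, the pairs $(f,x)$ induce a connected subgraph of $K$. A cycle through $e$ would therefore give a cycle of $K$ through this bridge. Hence $e$ is a bridge. □

The next proof counts edge lengths in a linear order. Such a count is used for Eulerian digraphs by Huang et al. [9].

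**Lemma 3.2.** *If a colored set $D\subseteq E$ contains no closed alternating trail, then*
$$\sum_v d_D(v)^2\le16N\|\sigma_D\|+36N^2 .$$

**Proof.** Dismantle $(V,D)$ as follows. If some remaining node does not meet both colors, delete it together with its remaining edges. Otherwise delete a bridge, which exists by Lemma 3.1.

The set $T$ of edges deleted as bridges is a forest, since the first deleted edge of a cycle in $T$ would not have been a bridge. Put $D'=D\setminus T$. Then $\|\sigma_{D'}\|\le\|\sigma_D\|+2n$.

Name the nodes $v_n,\dots,v_1$ in their order of deletion. Set $\pi(v_i)=-i$ if a blue edge was deleted together with $v_i$, and $\pi(v_i)=i$ otherwise. Each edge $uv\in D'$ was deleted with its end of larger index. So $\pi(u)+\pi(v)$ is positive if the edge is red and negative if it is blue. Call $|\pi(u)+\pi(v)|$ its *length*. The total length is
$$\sum_{uv\in D'}|\pi(u)+\pi(v)|=\sum_v\pi(v)\sigma_{D'}(v)\le n(\|\sigma_D\|+2n).$$

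Since $\pi$ is injective, at most $2\mu$ edges at a node have any given length. The $i$th shortest edge at $v$ thus has length at least $i/(2\mu)$, and the lengths at $v$ add up to at least $d_{D'}(v)^2/(4\mu)$. Summing over $v$ counts each edge twice, so
$$\sum_vd_{D'}(v)^2\le8N(\|\sigma_D\|+2n).$$
The lemma follows from $\sum_vd_T(v)^2\le2n^2$ and $d_D(v)^2\le2d_{D'}(v)^2+2d_T(v)^2$. □

Now let $H$ and $J$ be factors. Color $H\setminus J$ red and $J\setminus H$ blue. A nonempty set $Z\subseteq H\triangle J$ is an *exchange set* if, for every $v$, the number $\sigma_Z(v)$ lies between $0$ and $d_H(v)-d_J(v)$, inclusive.

For an exchange set $Z$, all degrees of $H\triangle Z$ and $J\triangle Z$ lie between those of $H$ and $J$, so both are factors. The edge set of a closed alternating trail is an exchange set. So is $H\triangle J$, if it is nonempty.

**Lemma 3.3.** (i) *Every exchange set is a disjoint union of exchange sets $Z'$ with $\|\sigma_{Z'}\|\le2$.*

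(ii) *An inclusionwise minimal exchange set has at most four edges of each color at every node.*

**Proof.** Let $Z$ be an exchange set. At each node $v$, pair as many red edges of $Z$ with blue edges of $Z$ as possible. There remain $|\sigma_Z(v)|$ unpaired edge ends at $v$, all of one color.

Following the pairs decomposes $Z$ into alternating trails. Each is closed or has two unpaired ends. For such a trail $Z'$, the value $\sigma_{Z'}(v)$ lies between $0$ and $\sigma_Z(v)$, and $\|\sigma_{Z'}\|\le2$. This proves (i).

If $Z$ is minimal, it is a single trail. Suppose that it passes through three pairs at a node $v$. Two of these passages enter $v$ by the same color. The portion between them is a closed alternating trail that omits the entering edge of the first passage, contrary to minimality. So there are at most two pairs and two unpaired ends at $v$, which proves (ii). □

**Theorem 3.4.** *Suppose that the SFP is feasible and $k^2\ge400N$. For every factor $J$ of minimum weight there is an optimal solution $H$ of the SFP such that*
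$$\sum_{v\in V}d_{H\triangle J}(v)^2\le28000\,\beta^2N^2 .$$

**Proof.** Choose an optimal solution $H$ with $|H\triangle J|$ minimum. We may assume $H\ne J$. Let $F\subseteq H$ be given by Lemma 2.3.

**Claim.** *Every exchange set meets $F$.*

**Proof.** Otherwise some minimal exchange set $Z$ avoids $F$. Since $k^2\ge400N$, we have $\eta\ge4$. By Lemma 3.3(ii), the factor $H\triangle Z$ is $(H,\emptyset)$-close. It contains $F$, so it is feasible. Moreover,
$$w(H\triangle Z)+w(J\triangle Z)=w(H)+w(J),$$
and $w(J\triangle Z)\ge w(J)$ because $J\triangle Z$ is a factor. Thus $H\triangle Z$ is optimal and is closer to $J$ than $H$ is, a contradiction. □

Decompose $H\triangle J$ by Lemma 3.3(i). By the claim there are at most $|F|$ pieces, so $\|\sigma_{H\triangle J}\|\le2|F|$.

Let $D=(H\triangle J)\setminus F$. Then $\|\sigma_D\|\le4|F|$, and the claim shows that $D$ contains no closed alternating trail. Also $\sum_vd_F(v)^2\le2N|F|$. Lemma 3.2 now gives
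$$\sum_vd_{H\triangle J}(v)^2\le2\sum_vd_D(v)^2+2\sum_vd_F(v)^2\le132N|F|+72N^2 .$$
Since $|F|\le210\beta^2N$, the theorem follows. □

For the $k$ECSP on a simple graph with $k\ge20\sqrt n$, the Cauchy–Schwarz inequality gives $|H\triangle J|\le84\,n^{3/2}$. The algorithm uses a different consequence: the number of nodes at which more than $\eta$ edges change is bounded in terms of $c$ alone.

## 4. An exact algorithm

We use a standard encoding. Suppose that the edges of a graph have nonnegative integer *labels* $\lambda(e)$. Color the edges of label $0$ blue. Replace every other edge $e$ by a path of $2\lambda(e)-1$ edges, colored alternately starting with red. The first edge of the path receives the weight of $e$, and the others receive weight $0$.

Perfect matchings of the two graphs correspond bijectively. Weights are preserved, and the total label becomes the number of red edges. The construction also preserves bipartiteness.

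**Lemma 4.1.** *Let $J$ be a factor, $X\subseteq V$, and $\mathcal P$ a partition of $V$ into $p$ parts. Finding a lightest $(J,X)$-close, $\mathcal P$-feasible factor reduces to $N^{O(p^2)}$ instances of MEM on graphs of size $N^{O(p^2)}$. Their nonzero weights are weights of $G$, and the graphs are bipartite if $G$ is.*

**Proof.** Number the pairs of distinct parts $0,1,\dots,\binom p2-1$. Give label $(m+1)^i$ to the edges joining the $i$th pair, and label $0$ to the edges inside a part. The total label $\lambda(H)$ determines how many edges of $H$ join each pair. It therefore determines whether a factor $H$ is $\mathcal P$-feasible, which can be tested by examining $2^p$ sets.

We enumerate the $N^{O(p^2)}$ possible totals $L$ and keep those that pass this test. For each, it remains to find a lightest close factor with $\lambda(H)=L$.

The close factors are defined by conditions of the form
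$$a(v)\le d_H(v)\le b'(v),\qquad d_{H\cap J}(v)\ge f(v)\qquad(v\in V),$$
where $f(v)\ge 0$ and $\max\{a(v),f(v)\}\le d_J(v)\le b'(v)\le b(v)$. We adapt Tutte's construction [24].

For each edge $e=uv$, create two adjacent nodes $e_u,e_v$. For each node $v$, create $b'(v)$ *ports*. Join the first $f(v)$ ports to the nodes $e_v$ with $e\in\delta_J(v)$, and the other ports to all nodes $e_v$ with $e\in\delta_E(v)$. Call a port *optional* if its index exceeds $\max\{a(v),f(v)\}$.

If a matching covers all nodes except possibly optional ports, then the edges $e$ for which it does not use $e_ue_v$ form a close factor. Every close factor $H$ arises in this way. Indeed, at $v$ we can assign $f(v)$ edges of $H\cap J$ to the first ports, and the other edges of $H$ to the following ports in order.

For each $e$, choose one end $u$ and give weight $w(e)$ and label $\lambda(e)$ to the edges from $e_u$ to ports. All other edges have weight and label $0$. Add a second copy of the whole graph and join every optional port to its copy, using weight and label $0$ on all new edges.

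The restrictions of perfect matchings to the first copy are exactly the matchings considered above. Encoding the labels by red edges gives the required instance of MEM. Each step preserves bipartiteness. □

**Theorem 4.2.** *Given an oracle for MEM, the SFP can be solved deterministically in time $N^{O(\beta^4c^8)}$ times a polynomial in the input length. The nonzero weights in the oracle calls are weights of $G$. If $G$ is bipartite, all calls are on bipartite graphs.*

**Proof.** If $k^2<400N$, then $N<400c^2$ and $m=O(c^4)$, so we can examine all edge sets. Assume that $k^2\ge400N$. Then $\eta\ge N/(200c^2)$, and hence
$$q:=\frac{28000\,\beta^2N^2}{\eta^2}=O(\beta^2c^4).$$

Compute a factor $J$ of minimum weight, which takes polynomial time [23]. If there is no factor, the instance is infeasible. Otherwise, for every $X\subseteq V$ with $|X|\le q$, start from the initial state and proceed as follows.

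1. Let $\mathcal P$ be the associated partition. Use Lemma 4.1 to find a lightest $(J,X)$-close, $\mathcal P$-feasible factor $H$. If none exists, go to the next $X$.
2. Test (1) by maximum flow computations. If $H$ is feasible, record it and go to the next $X$.
3. Otherwise use a violated cut to refine the state by Lemma 2.2, and return to step 1.

Output a lightest recorded factor, or report infeasibility if none was recorded.

There are at most $10c$ iterations for each $X$. By (2), every partition has $O(\beta^2c^4)$ parts. This gives the running time.

Every recorded factor is feasible. Conversely, suppose that the instance is feasible, and let $H^*$ be the optimal solution given by Theorem 3.4. The set
$$X^*=\{v:d_{H^*\triangle J}(v)>\eta\}$$
has at most $q$ nodes. The factor $H^*$ is $(J,X^*)$-close, and it is $\mathcal P$-feasible for every $\mathcal P$. So for $X=X^*$, step 1 always returns a factor of weight at most $w(H^*)$. This run must end in step 2, where it records an optimal solution. □

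The exponent is $O(c^8)$ for the $k$ECSP and $O(c^{12})$ in general.

**Corollary 4.3.** *For the SFP there are randomized algorithms, correct with probability at least $2/3$, that find*

(i) *an optimal solution in time $N^{O(\beta^4c^8)}W^{O(1)}$, where $W=1+\max_e|w(e)|$;*

(ii) *for $w\ge0$ and $0<\varepsilon\le 1$, a feasible factor of weight at most $1+\varepsilon$ times the optimum, in time $N^{O(\beta^4c^8)}$ times a polynomial in $1/\varepsilon$ and the input length.*

**Proof.** (i) Consider an oracle call on a graph with $\nu$ nodes. Adding $W$ to every weight makes the weights nonnegative without changing the optimal matchings. Give each edge the label $\nu w(e)$, increased by $1$ if the edge is red. The total label of a perfect matching determines both its weight and its number of red edges.

Trying all possible weights reduces the call to instances of EM whose number and size are polynomial in $\nu$ and $W$. We solve them by [18], with enough repetitions to make the total error probability at most $1/3$.

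(ii) Try every candidate $\omega$ for the largest edge weight in an optimal solution, and delete all heavier edges. If $\omega=0$, apply (i) directly. Otherwise apply it with the weights $\lceil m\,w(e)/(\varepsilon\omega)\rceil$. For the correct $\omega$, the loss is at most $\varepsilon\omega$, and $\omega$ is at most the optimum. □

For a small uniform requirement, exact matching is not needed. The next statement extends the polynomial cases of [7,20] from connectivity 1 to every fixed connectivity.

**Corollary 4.4.** *If $r\equiv r_0\ge1$, the SFP with arbitrary weights can be solved deterministically in time $N^{O(r_0c^4)}$ times a polynomial in the input length.*

**Proof.** Replacing $k$ by $\max\{k,r_0\}$ makes $\beta=1$ and does not increase $c$. By the forest argument of Lemma 2.3, a factor is $\mathcal P$-feasible exactly when it contains a set $F$ of at most $r_0|\mathcal P|$ edges that satisfies (1) on unions of parts.

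In step 1, enumerate these sets $F$. For each, use the construction of Lemma 4.1 without labels, and delete $e_ue_v$ for every $e\in F$. What remains is an ordinary minimum weight perfect matching problem. □

## 5. Classes of hard instances

All our lower bounds come from one construction. Let $\Gamma$ be a graph with an even number of nodes and integer weights $w$. Parallel edges are allowed. Let $\lambda_1,\dots,\lambda_h$ be nonnegative integer labelings of its edges, with $\Lambda(e):=\sum_i\lambda_i(e)\ge1$ for every $e$. Put
$$\nu=|V(\Gamma)|+\sum_e(4\Lambda(e)-2).$$
Given integers $0\le L_i\le\nu$, call a perfect matching $M$ of $\Gamma$ *admissible* if $\lambda_i(M)\ge L_i$ for all $i$. Let $k$ be any even integer with $k\ge20(\nu+h)$.

Replace each edge $e=uv$ by a path
$$u,\ x_1,y_1,\ x_2,y_2,\ \dots,\ x_j,y_j,\ v,\qquad j=2\Lambda(e)-1 .$$
This gives a simple graph $\Gamma'$ on $\nu$ nodes. Call the edges $x_ty_t$ *pairs* and the other edges *links*.

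Partition $V(\Gamma')$ into $V_0,\dots,V_h$. The original nodes and the pairs of even index go to $V_0$. Of the pairs of odd index on the path of $e$, exactly $\lambda_i(e)$ go to $V_i$. Every link then joins $V_0$ to another class.

Perfect matchings $M$ of $\Gamma$ correspond bijectively to perfect matchings $M'$ of $\Gamma'$: use the links on the path of $e$ if $e\in M$, and the pairs otherwise. For $i\ge1$, exactly $2\lambda_i(M)$ edges of $M'$ leave $V_i$.

Next take disjoint copies $Q_0,\dots,Q_h$ of $K_{k+1}$ with $V_i\subseteq V(Q_i)$, and modify their union in two steps.

* Delete the pairs, and delete the edges of an arbitrary pairing of $V(\Gamma)$.
* For each $i\ge1$, choose paths $p_0p_1\cdots$ in $Q_0$ and $p'_0p'_1\cdots$ in $Q_i$, both with $k/2-L_i$ edges and both avoiding $V(\Gamma')$. Replace their edges $p_tp_{t+1}$ and $p'_tp'_{t+1}$ by $p_tp'_{t+1}$ and $p'_tp_{t+1}$.

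The $h$ paths in $Q_0$ are chosen edge-disjoint. This can be done greedily, since at most $\nu+k/2+2h<k$ nodes are excluded at each step.

Let $\Phi$ be the resulting edge set, and let $G$ have edge set $\Phi\cup E(\Gamma')$. Then $G$ is simple and has $(h+1)(k+1)$ nodes. The degree in $\Phi$ is $k-1$ on $V(\Gamma')$ and $k$ elsewhere.

If $h=1$ and $\Gamma$ is bipartite with equal color classes, we may use copies of $K_{k,k}$ instead. We place $\Gamma'$ according to its bipartition, pair the original nodes across the color classes, and take $p_0,p'_0$ in the same color class. Then $G$ is simple and bipartite, with $4k$ nodes.

Finally, let $B=1+\sum_e|w(e)|$. Give weight $0$ to the edges of $\Phi$. Give weight $B+w(e)$ to the first link on the path of $e$, and weight $B$ to the other edges of $\Gamma'$.

**Lemma 5.1.** *In both versions, $\Phi\cup M'$ is $k$-edge connected if and only if $M$ is admissible. If an admissible matching exists, the optimal solutions of the $k$ECSP on $G$ are exactly the sets $\Phi\cup M'$ with $M$ a lightest admissible matching.*

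**Proof.** The graph $H=\Phi\cup M'$ is $k$-regular. At every node it misses at most $2h\le k/10$ edges of the corresponding $Q_i$.

Suppose that a cut splits $Q_i$, with smaller side $T$. In $Q_i$, at least $k|T|/2$ edges leave $T$. Exactly $k$ leave if $|T|=1$, and at least $2k-2$ if $|T|=2$. Thus $H$ contains at least $9k/10$ of these edges if $|T|=1$, and at least $k$ if $|T|\ge2$.

A cut of $H$ with fewer than $k$ edges therefore splits at most one $Q_i$, and separates only one node $v$ from the rest of that $Q_i$. The cut is not $\delta_H(v)$, so moving $v$ across gives another cut, which is smaller. Hence it suffices to examine cuts that split no $Q_i$.

Every edge between different $Q_i$ meets $Q_0$. So each such cut contains $\delta_H(V(Q_i))$ for some $i\ge1$. Since
$$d_H(V(Q_i))=k-2L_i+2\lambda_i(M),$$
the first assertion follows.

In any $k$-edge connected subgraph of $G$, the edges taken from $\Gamma'$ cover $V(\Gamma')$. There are thus at least $\nu/2$ of them. If there are exactly $\nu/2$, they form a perfect matching $M'$, the degrees force all of $\Phi$, and the weight is $B\nu/2+w(M)$. By the choice of $B$, any solution with more edges of $\Gamma'$ is heavier. □

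**Lemma 5.2.** *MEM reduces in polynomial time to the $k$ECSP on simple graphs with $n=2k+2$. Bipartite MEM reduces to the $k$ECSP on simple bipartite graphs with $n=4k$. Both reductions preserve polynomially bounded weights, and $k$ can be taken larger than any prescribed constant.*

**Proof.** Let $(\Gamma,w,L)$ be an instance. We may assume that $|V(\Gamma)|$ is even and $0\le L\le|V(\Gamma)|/2$. In the bipartite case we may assume that the color classes have equal size.

Take $h=1$, with $\lambda_1=2$ on red edges, $\lambda_1=1$ on blue edges, and $L_1=|V(\Gamma)|/2+L$. The admissible matchings are those with at least $L$ red edges. Add $1+\sum_e|w(e)|$ to the weight of each red edge. If some perfect matching has exactly $L$ red edges, then the lightest admissible matchings are now the solutions of MEM. Apply Lemma 5.1. □

Theorem 4.2, Lemma 5.2 and the reduction to EM in the proof of Corollary 4.3 give the announced classification.

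**Theorem 5.3.** *For every fixed $c>2$, the $k$ECSP on simple graphs with $n\le ck$ is equivalent to MEM under deterministic polynomial-time Turing reductions. With weights written in unary, it is equivalent to EM. For every fixed $c\ge4$, the same holds with all the problems restricted to bipartite graphs.*

We next consider the polytope. The *extension complexity* of a polytope is the least number of facets of a polytope that projects onto it. For simple bipartite graphs with $n\le4k-1$, that of $k\mathrm{ECSP}(G)$ is polynomial, by [5] and the flow formulation of the cut inequalities.

**Theorem 5.4.** *For every sufficiently large even $k$ there is a simple bipartite graph $G$ on $4k$ nodes such that $k\mathrm{ECSP}(G)$ has extension complexity $2^{\Omega(\sqrt k)}$.*

**Proof.** Let $\Gamma$ be $K_{s,s}$ with every edge replaced by one red and one blue edge. Jia, Svensson and Yuan [12, Theorem 1.1] prove that, for some $L$, the convex hull of its perfect matchings with exactly $L$ red edges has extension complexity $2^{\Omega(s)}$.

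Apply the bipartite construction of Lemma 5.2. Since $\nu=8s^2+2s$, we can take $s=\Theta(\sqrt k)$. Consider the face of $k\mathrm{ECSP}(G)$ on which all edges of $\Phi$ have value 1, and on which the degree cuts and the cut of $V(Q_1)$ are tight. By Lemma 5.1, its vertices correspond to the sets $\Phi\cup M'$ for which $M$ has exactly $L$ red edges.

Projecting this face onto the first links of the paths gives the polytope of [12]. Taking faces and projections does not increase extension complexity. □

Finally, we show that the dependence on $n/k$ cannot be removed.

**Theorem 5.5.** *Consider the $k$ECSP on simple graphs with weights in $\{0,1\}$.*

(i) *For every fixed $0<\varepsilon<1$, it is NP-hard on instances with $k\ge n^{1-\varepsilon}$.*

(ii) *Under the exponential time hypothesis there is $\alpha>0$ such that, for every fixed $c\ge12$, no algorithm solves the instances with $n\le ck$ in time $O(n^{\alpha c})$. Under the randomized form of the hypothesis, this also holds for randomized algorithms.*

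**Proof.** We reduce from one-in-three satisfiability with $z$ clauses. This problem is NP-complete, by a reduction of linear size from 3-SAT [22]. By the sparsification lemma [10], the hypothesis excludes time $O(2^{\gamma z})$ for some $\gamma>0$.

Let there be $y\le3z$ variables. For each variable, $\Gamma$ has two nodes joined by two parallel edges, one for each literal. Perfect matchings are then truth assignments.

Divide the clauses into $g$ groups of at most $s=\lceil z/g\rceil$ clauses, and number the clauses of each group from $0$. Let $\lambda_i(e)$ be the sum of $4^j$ over all occurrences of the literal $e$ in a clause $j$ of group $i$. Let $L_i$ be the sum of $4^j$ over the clauses $j$ of that group.

Each clause has three literals, so no carries occur in base 4. An assignment $M$ is therefore a solution exactly when $\lambda_i(M)=L_i$ for $i=1,\dots,g$. Put
$$\lambda_{g+i}=4^s-\lambda_i,\qquad L_{g+i}=y4^s-L_i .$$
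With $h=2g$, the admissible matchings are exactly the solutions.

Apply Lemma 5.1 with $w=0$. The weights of $G$ are 0 and 1, we have $\nu=O(gz4^s)$, and
$$n=(2g+1)(k+1)\le(2g+2)k .$$

For (i), take $g=z$ and choose $k\ge(2z+2)^{1/\varepsilon}$ of polynomial size. Then $n\le k^{1+\varepsilon}$, so $k\ge n^{1-\varepsilon}$.

For (ii), take $g=\lfloor c/2\rfloor-1\ge c/3$ and the least allowed $k$. Then $n\le ck$ and $n=O(z4^{z/g})$. Time $O(n^{\alpha c})$ would thus be at most $2^{6\alpha z}z^{O(1)}$, which is impossible for $\alpha<\gamma/6$. □

## 6. Concluding remarks

For simple graphs, the ratio $n/k$ separates three regimes. Up to $n=2k+1$, the $k$ECSP is an ordinary matching problem. From $n=2k+2$ to any fixed multiple of $k$, it is equivalent to minimum weight exact matching. When $n$ may be as large as $k^{1+\varepsilon}$, it is NP-hard. Between the last two regimes, Corollary 4.3 gives randomized quasi-polynomial time when $n/k$ is polylogarithmic and the weights are polynomially bounded.

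Our exact algorithm is randomized and pseudo-polynomial. By Theorem 5.3, removing either qualification is equivalent to doing so for exact matching. Du [6] has announced a deterministic polynomial algorithm for bipartite EM. We have not used it, but it would make Corollary 4.3 deterministic on bipartite graphs.

We leave two questions open. The first is the correct exponent for $n\le ck$, where our bounds are $O(c^8)$ and, conditionally, $\Omega(c)$. The second is suggested by [5, Theorems 4.2 and 4.5], whose graphs can have many nodes but have a small vertex cover. Can $n$ be replaced by the vertex cover number in the definition of $c$?
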